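\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\hal}{\hat{\boldsymbol{\alpha}}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{A note on $\ell_1$-minimization as a near-optimal projection\\ for the overcomplete DFT}
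\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signal space methods recover a signal that is sparse in a redundant dictionary by repeatedly projecting vectors onto a few atoms. For the overcomplete DFT, a common substitute for this projection is to compute an $\ell_1$-minimal representation and keep its largest entries. This is known to be exact on well-separated sparse signals. We ask whether, on an \emph{arbitrary} input, it does nearly as well as the best well-separated support. We prove that it does at every redundancy $\rho\ge3$, for a separation of $60$ Nyquist intervals. The approximation factor has sharp order $\rho^2$ and is independent of the dimension and the sparsity. At the classical separation of $4$ intervals, which guarantees exactness, it can instead lose a power of the dimension. The answer also depends on arithmetic. If $\rho=b/a>1$ in lowest terms and $1<q<\infty$, then $\ell_1$-minimization is stable in $\ell_q$ around sufficiently separated signals if and only if $q<b$. Two is the only rational redundancy at which no separation makes the projection near-optimal.
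\end{abstract}

\section{Introduction}
Compressive sensing (CS) recovers a signal from few linear measurements by assuming that it has a short expansion $\bx=\bD\bal$ in a dictionary $\bD$. When $\bD$ has more columns than rows, a signal has many expansions, and the usual way to look for a short one is the program
\begin{equation}\label{bp}
\min_{\bu}\|\bu\|_1\quad\text{subject to}\quad \bD\bu=\bx .
\end{equation}
We call any solution $\hal$ a \emph{minimizer for $\bx$}.

Suppose that $\bx=\bD\bal+\be$, with $\bal$ sparse and $\be$ unknown. Program \eqref{bp} has no tolerance parameter and must fit $\be$ exactly, so it is not clear that $\hal$ stays near $\bal$. For Gaussian matrices, Wojtaszczyk \cite{Woj} showed that $\|\hal-\bal\|_2\le C\|\be\|_2$ nevertheless. His argument combines the restricted isometry property (RIP) with a quotient property; see \cite{BA} for extensions to structured random matrices. We study the same inequality for the overcomplete discrete Fourier transform (DFT). This matrix is deterministic and highly coherent, and it has no useful RIP.

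Throughout, $d>n$ and the dictionary has entries
\[
\bD_{jt}=\frac{z_t^{-j}}{\sqrt{n+1}},\qquad z_t=e^{2\pi it/d},\qquad 0\le j\le n,\quad t\in\Z_d .
\]
Its columns are denoted by $\bphi_t$, and its \emph{redundancy} is $\rho=d/n$. For even $n$ this is, up to the phases of the columns, the Fourier matrix of the band $[-n/2,n/2]$ used in \cite{CFG} and \cite[Section 3.2]{GNT}. Note that it has $n+1$ rows.

\section{Signal Space Methods}
The Signal Space CoSaMP (SSCoSaMP) method of Davenport, Needell and Wakin \cite{DNW} has an identify step and a prune step. Each needs a set $\Gamma$ of few atoms that approximates a given vector well. Write $\cP_\Gamma$ for the orthogonal projection onto the span of those atoms. The analysis of Giryes and Needell \cite{GN} asks that
\begin{equation}\label{near}
\|\bx-\cP_\Gamma\bx\|_2\le C\|\bx-\cP_\Lambda\bx\|_2
\qquad\text{and}\qquad
\|\cP_\Gamma\bx\|_2\ge c\|\cP_\Lambda\bx\|_2
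\end{equation}
for all $\bx$ and all $|\Lambda|\le k$. The first inequality is used for pruning and the second for identification.

One choice that works well in experiments is what we call the \emph{$\ell_1$ projection}: solve \eqref{bp}, and let $\Gamma$ index the $k$ nonzero entries of $\hal$ of largest modulus. Ties are broken arbitrarily, and all nonzero entries are kept if there are fewer than $k$. Gu, Needell and Tu \cite{GNT} explain its success by the separation of the signal's support.

\begin{defn}[Separation]
A nonempty set $S\subset\Z_d$ is \textnormal{$h$-separated} if each of its cyclic gaps is at least $h\rho$. A singleton has one gap, of length $d$, so such sets exist only if $n\ge h$. A vector is $h$-separated if its support lies in such a set.
\end{defn}

Cand\`es and Fernandez-Granda \cite{CFG} proved that $\hal=\bal$ when $\bx=\bD\bal$ and $\bal$ is $4$-separated (for even $n\ge256$). The final corollary of \cite{GNT} concludes from this that \eqref{bp} can serve as a projection. However, the vectors that SSCoSaMP projects are not exactly of this form, even when the signal is. The property that pruning needs is
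\begin{equation}\label{question}
\|\bx-\cP_\Gamma\bx\|_2\le C\|\bx-\cP_\Lambda\bx\|_2
\quad\text{for all $\bx$ and all $h$-separated $\Lambda$ with $|\Lambda|\le k$.}
\end{equation}
Does the $\ell_1$ projection satisfy \eqref{question} with $C$ independent of $n$ and $k$?

The stability results known to us do not decide this. Theorem 1.5 of \cite{CFG} concerns a relaxation of \eqref{bp} tuned to the noise level. It measures both noise and error in $\ell_1$, and in Euclidean terms it gives $\|\hal-\bal\|_2\le C\rho^2\sqrt n\,\|\be\|_2$. The estimates of \cite{TBR} are for random noise and a tuned penalty, and those of \cite{DP} are for small noise. Guarantees for subspace methods, such as \cite{Moi,HL}, require the noise to be small relative to the coefficients. Donoho \cite{Don} obtained Euclidean bounds for the difference of two signals with regular supports, but a minimizer for an arbitrary $\bx$ need not have such a support.

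\subsection{Contribution}
We answer the question in three parts.
\begin{enumerate}
\item For $\rho\ge3$ and $h=60$, property \eqref{question} holds with $C=O(\rho^2)$, and this order is sharp. Also $\|\hal-\bal\|_2\le O(\rho^2)\|\be\|_2$ for every $\be$, with no tuning and no dependence on $n$ or $k$ (Theorem~\ref{main}).
\item For each rational $\rho$ we find all $q\in(1,\infty)$ for which the analogous $\ell_q$ bound holds at some separation. The critical exponent is the numerator of $\rho$ (Theorem~\ref{critical}).
\item At $h=4$, the separation used in \cite{GNT}, the constant in \eqref{question} grows at least like $n^{1/(2\rho)}$ for every integer $\rho\ge2$. For $\rho=2$ it grows polynomially at every fixed separation (Theorem~\ref{fail}). These failures occur for every choice of minimizer.
\end{enumerate}

The usual proofs of stability test the error $\hal-\bal$ against a dual certificate for $\bal$. We also test it against the certificate for $\hal$, and we localize both tests with the Poisson kernel. This produces an analytic function that vanishes at the origin and, up to the noise, takes values in a narrow sector. Such a function must be small.

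\section{Analytical Justification}
The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise. The unit circle $\T$ carries normalized measure. Let $\Pi_n$ be the polynomials of degree at most $n$. For $g\in\Pi_n$ put $g^*(z)=z^n\overline{g(1/\bar z)}$, so that $|g^*|=|g|$ on $\T$.

Call $p\in\Pi_n$ \emph{admissible} if $|p(z_t)|\le1$ for all $t$. Call $\bu$ \emph{aligned} with $p$ if $\overline{p(z_t)}u_t=|u_t|$ for all $t$. By convex duality, a representation of $\bx$ is a minimizer exactly when it is aligned with some admissible $p$. In that case every minimizer for $\bx$ is aligned with the same $p$.

We use three classical facts. First, an admissible $p$ satisfies
\begin{equation}\label{sup}
\|p\|_{L^\infty(\T)}\le\kappa:=\sec\frac{\pi}{2\rho},\qquad
|p(z)|+|p^*(z)|\le(1+|z|^n)\kappa\quad(|z|\le1);
\end{equation}
see \cite{RS}. Indeed, M.~Riesz's lemma says that a real trigonometric polynomial $T$ of degree at most $n$ with $T(\theta_0)=\|T\|_\infty$ obeys $T(\theta)\ge\|T\|_\infty\cos n(\theta-\theta_0)$ for $|\theta-\theta_0|\le\pi/(2n)$. Applied to $\re(\lambda e^{-in\theta}p(e^{2i\theta}))$ with a suitable $|\lambda|=1$, it gives the first bound. For $|\lambda|>\kappa$ the maximum principle gives $|\bar\lambda z^n-p^*(z)|\le|\lambda-p(z)|$, and taking $\arg\lambda=\arg p(z)$ gives the second.

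Second, if $\bu$ is $h$-separated, the large sieve inequality \cite{MV} states that
\begin{equation}\label{sieve}
\bigg|\sum_{j=0}^N\Big|\sum_tu_tz_t^{-j}\Big|^2-(N+1)\|\bu\|_2^2\bigg|\le\frac nh\|\bu\|_2^2 .
\end{equation}
Third, for $1<q<\infty$ and $g\in\Pi_{d-1}$, the Marcinkiewicz--Zygmund inequality \cite[Ch.~X, \S7]{Zyg} states that
\begin{equation}\label{mz}
\|g\|_{L^q(\T)}^q\le\frac{C_q}{d}\sum_t|g(z_t)|^q .
\end{equation}

\subsection{The $\ell_1$ projection at redundancy three and above}
Let $P(z,\zeta)=(1-|z|^2)/|\zeta-z|^2$ be the Poisson kernel. For a function $f$ on $\T$, $P[f]$ is its Poisson integral. For a vector we put $P[\bu](z)=\sum_tP(z,z_t)u_t$. The vector $|\bu|$ has entries $|u_t|$, the vector $f\bu$ has entries $f(z_t)u_t$, and $\bu_S$ is $\bu$ set to zero off $S$. We work on the circle
\[
|z|=r:=e^{-L/n},\qquad L\ge10^4,
\]
and write $\|\cdot\|_{q,r}$ for its normalized $L^q$ norm.

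\begin{lem}\label{poisson}
If $S$ is $h$-separated, $|z|=r$ and $\zeta\in\T$, then $\sum_{t\in S}P(z,z_t\zeta)\le n(1/h+4/L)$. Moreover, for all $\bu$ and $1\le q<\infty$,
\[
\big\|P[|\bu|]\big\|_{q,r}\ge c\,(n/L)^{1-1/q}\|\bu\|_q .
\]
\end{lem}
\begin{proof}
The points $z_t\zeta$ lie in disjoint arcs of measure $h/n$. On each arc, $P(z,\cdot)$ is at most its mean plus its variation. Its integral over $\T$ is $1$ and its total variation is $4/\sinh(L/n)\le4n/L$. This proves the first claim. For the second, use $P[|\bu|]^q\ge\sum_tP(\cdot,z_t)^q|u_t|^q$. We have $P(re^{i\theta},1)\ge1/(4(1-r))$ for $|\theta|\le1-r$, and $1-r\le L/n$.
\end{proof}

Now fix $\bx=\bD\bal+\be$, where $\bal$ is supported in a $60$-separated set $S$. Let $\hal$ be a minimizer, aligned with an admissible $p$, and let $\bv=\hal-\bal$. Then
\begin{equation}\label{aligned}
\bD\bv=\be,\qquad \overline{p(z_t)}v_t=|v_t|\quad(t\notin S).
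\end{equation}
Put $\widehat v(j)=\sum_tv_tz_t^{-j}$ for $j\in\Z$. We divide these coefficients into those in, above and below the band:
\[
E(z)=\sum_{j=0}^n\widehat v(j)z^j,\qquad
F(z)=\sum_{l\ge1}\widehat v(n+l)z^l,\qquad
G(z)=\sum_{l\ge1}\overline{\widehat v(-l)}z^l .
\]
The first function is determined by the noise: $\|E\|_{L^2}=\sqrt{n+1}\,\|\be\|_2$ and $E(z_t)=(n+1)(\bD^*\be)_t$. For $g\in\Pi_n$ define
\[
Z_g=g^*F+gG,\qquad Z=Z_p,\qquad W=\max(|F|,|G|),\qquad \cE=P[|E|].
\]
Each $Z_g$ is analytic in the unit disc, vanishes at $0$, and is real-linear in $g$. Also $\|\cE\|_{q,r}\le\|E\|_{L^q}$.

\begin{lem}\label{identity}
For every $g\in\Pi_n$ we have $\big|\re P[\bar g\bv]-\re Z_g\big|\le\|g\|_{L^\infty}\,\cE$ in the unit disc.
\end{lem}
\begin{proof}
It suffices to show that $P[\bar g\bv]=P[\bar gE]+g^*F+\overline{gG}$. Both sides are conjugate-linear in $g$, so take $g(z)=z^j$. Then
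\[
P[\bar g\bv](z)=\sum_{l\ge0}\widehat v(j+l)z^l+\sum_{l\ge1}\widehat v(j-l)\bar z^l .
\]
The coefficients with index in $[0,n]$ contribute $P[\bar gE]$. Those with index above $n$ contribute $z^{n-j}F(z)$, and those with negative index contribute $\overline{z^jG(z)}$.
\end{proof}

We next construct a certificate $g_0$ for $S$, together with a polynomial $Q$ that uses up most of the room between $|g_0|$ and $1$. The interpolation by a kernel and its derivative follows \cite{CFG}.

\begin{lem}\label{cert}
Given unimodular numbers $s_t$, $t\in S$, there are $g_0,Q\in\Pi_n$ such that
\begin{enumerate}
\item[(a)] $g_0(z_t)=s_t$ for $t\in S$, and $|g_0|+|Q|\le1$ on $\T$;
\item[(b)] $|Q(z_t)|\ge1/(3\rho^2)$ for $t\notin S$;
\item[(c)] on $|z|=r$ we have $|Q|\ge0.82$, while $|g_0|$, $|g_0^*|$ and $|Q^*|$ are at most $e^{-400}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $K(y)=\sin^2y/y^2=\int_{-1}^1(1-|\xi|)e^{2i\xi y}\,d\xi$. Then $K''(0)=-2/3$, and $K,K',K'',K'''$ are bounded in modulus by $1$. For $|y|\ge42$, Leibniz's rule bounds them by $y^{-2}$ times $1$, $1.05$, $2.1$ and $4.3$, respectively. Since $\csc^2y\ge y^{-2}+1/3$,
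\begin{equation}\label{K}
1-K(y)\ge\frac{y^2}{3+y^2}\ge0.4\min(1,y^2/2).
\end{equation}

Put $M=\lceil0.45n\rceil$ and parametrize $\T$ by $\zeta=e^{2iy/M}$. The points $z_t$, $t\in S$, lift to a periodic set $Y\subset\R$ with gaps at least $27\pi>84$. Given periodic unimodular data $\sigma_\eta$, we seek
\[
f(y)=\sum_{\eta\in Y}\big(c_\eta K(y-\eta)+c'_\eta K'(y-\eta)\big),\qquad f(\eta)=\sigma_\eta,\quad-\tfrac32f'(\eta)=0\quad(\eta\in Y).
\]
The matrix of this system differs from the identity, in $\ell_\infty$ operator norm, by at most $\frac32(1.05+2.1)\pi^2/(3\cdot84^2)<0.0023$. So there is a unique bounded solution. It is periodic, and $|c_\eta-\sigma_\eta|,|c'_\eta|\le0.0025$. By Poisson summation, $f$ is a trigonometric polynomial in $\zeta$ of degree at most $M-1<0.45n$.

Let $\eta\in Y$ be nearest to $y$, and put $u=y-\eta$ and $\Delta(y)=f(y)-\sigma_\eta K(u)$. The $j$th nearest of the other points of $Y$ is at distance at least $42j$ from $y$, and $\sum_j(42j)^{-2}<10^{-3}$. Hence
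\[
|\Delta(y)|,\ |\Delta''(y)|\le0.005+10^{-3}(2.1\cdot1.0025+4.3\cdot0.0025)<0.008 .
\]
As $\Delta(\eta)=\Delta'(\eta)=0$, Taylor's theorem and \eqref{K} give $|\Delta(y)|\le0.02(1-K(u))$. In particular, $|f|\le1-0.98(1-K(u))$. Set $g_0=\zeta^Nf$, where $N=\lfloor n/2\rfloor$ and the data are $s_tz_t^{-N}$.

Let $f_1$ be the solution for the data $\sigma_\eta=1$. It is real, and $1-f_1$ lies between $0.98(1-K(u))$ and $1.02(1-K(u))$. By the Fej\'er--Riesz theorem, $1-f_1=|B|^2$ for a polynomial $B\in\Pi_{M-1}$ with no zeros in the open disc. Set $Q=0.96B^2$. On $\T$,
\[
0.94\,\frac{u^2}{3+u^2}\le|Q|\le0.98(1-K(u)).
\]
This gives (a). It also gives (b), since $|u|\ge0.45\pi/\rho$ at grid points outside $S$.

Because $n\ge60$, the polynomials $g_0,g_0^*,Q^*$ vanish at $0$ to order at least $n/25$. By Schwarz's lemma they are bounded by $r^{n/25}\le e^{-400}$ on $|z|=r$. Finally, $\log|Q|=P[\log|Q|]$ in the disc, since $Q$ is a polynomial with no zeros there. Using $\int_\R\log(1+3/u^2)\,du=2\pi\sqrt3$ and Lemma~\ref{poisson}, we get
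\begin{align*}
\log|Q(z)|&\ge\log0.94-\int_\R\log\Big(1+\frac3{u^2}\Big)\sum_{t\in S}P(z,z_te^{2iu/M})\,\frac{du}{\pi M}\\
&\ge\log0.94-\frac{2\sqrt3}{0.45}\Big(\frac1{60}+\frac4L\Big)>-0.194>\log0.82 .\qedhere
\end{align*}
\end{proof}

Comparing $p$ with these polynomials shows that $Z$ controls the whole error.

\begin{prop}\label{key}
For every $\rho>1$ and $L\ge10^4$, the following hold on $|z|=r$:
\begin{align}
\re Z&\ge0.819\,W-2\kappa\cE,\label{key1}\\
W+P[|\bv|]&\le C\rho^2(|Z|+\kappa\cE).\label{key2}
\end{align}
\end{prop}
\begin{proof}
Apply Lemma~\ref{cert} with $\bar s_tv_t=-|v_t|$, and fix $z$. If $W(z)=|G(z)|$, let $g=g_0+0.999\lambda Q$. Otherwise let $g=g_0+0.999\lambda Q^*$. By (c), a suitable unimodular $\lambda$ gives
\[
\re Z_g(z)\ge(0.999\cdot0.82-3e^{-400})W(z)\ge0.819\,W(z).
\]
On $\T$ we have $|g|\le1-0.001|Q|$, and $g(z_t)=s_t$ for $t\in S$. So the real part of $\overline{(p-g)}(z_t)v_t$ is nonnegative on $S$. Off $S$ it is at least $|v_t|/(3000\rho^2)$, by \eqref{aligned} and (b). Lemma~\ref{identity}, applied to $p-g$, now gives
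\begin{equation}\label{key3}
\re Z+2\kappa\cE\ge0.819\,W+\frac{P[|\bv_{S^c}|]}{3000\rho^2}.
\end{equation}
This contains \eqref{key1}. The same lemma applied to $g_0$ gives
\[
-W-\cE\le\re P[\bar g_0\bv]\le P[|\bv_{S^c}|]-P[|\bv_S|],
\]
which together with \eqref{key3} proves \eqref{key2}.
\end{proof}

\subsubsection{Guarantees for the $\ell_1$ projection}
Our main result follows. It assumes nothing about the size of the noise or of the coefficients.

\begin{thm}\label{main}
There is an absolute constant $C$ such that the following hold whenever $\rho\ge3$, for every $\bx\in\C^{n+1}$ and every minimizer $\hal$ for $\bx$.
\begin{enumerate}
\item[(i)] For every $60$-separated vector $\bal$,
\[
\|\hal-\bal\|_2\le C\rho^2\|\bx-\bD\bal\|_2 .
\]
\item[(ii)] If $\Gamma$ indexes the $k$ largest nonzero entries of $\hal$, then for every $60$-separated $\Lambda$ with $|\Lambda|\le k$,
\[
\|\bx-\cP_\Gamma\bx\|_2\le C\rho^2\|\bx-\cP_\Lambda\bx\|_2 .
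\]
\end{enumerate}
The order $\rho^2$ cannot be improved in either statement.
\end{thm}
\begin{proof}
Take $L=10^4$. Here $\kappa\le2/\sqrt3$, so \eqref{sup} gives $|Z|\le(1+e^{-L})(2/\sqrt3)W$. Then \eqref{key1} becomes
\[
\re Z\ge0.709\,|Z|-3\cE\qquad(|z|=r).
\]
On the other hand, $Z$ is analytic and $Z(0)=0$, so $\|\re Z\|_{2,r}=\|Z\|_{2,r}/\sqrt2$. Since $1/\sqrt2<0.708$, it follows that $\|Z\|_{2,r}\le C\|\cE\|_{2,r}$. By \eqref{key2},
\begin{equation}\label{energy}
\big\|P[|\bv|]\big\|_{2,r}\le C\rho^2\sqrt n\,\|\be\|_2 ,
\end{equation}
and Lemma~\ref{poisson} gives (i).

For (ii), take $S=\Lambda$ and $\bD\bal=\cP_\Lambda\bx$. Since $\bx=\bD\hal$,
\[
\|\bx-\cP_\Gamma\bx\|_2\le\|\bD\hal_{\Lambda\setminus\Gamma}\|_2+\|\bD\bu\|_2,\qquad\bu=\hal_{(\Lambda\cup\Gamma)^c}.
\]
The choice of $\Gamma$ gives $\|\hal_{\Lambda\setminus\Gamma}\|_2\le\|\hal_{\Gamma\setminus\Lambda}\|_2\le\|\bv\|_2$. By \eqref{sieve}, the first term is therefore at most $\sqrt2\|\bv\|_2$. For the second term, $|\bu|\le|\bv|$ entrywise, so Parseval's identity gives
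\[
e^{-L}\sqrt{n+1}\,\|\bD\bu\|_2\le\|P[\bu]\|_{2,r}\le\big\|P[|\bv|]\big\|_{2,r}.
\]
Now (i) and \eqref{energy} prove (ii).

For sharpness, let $n\ge121$, $k=2$, $\tau=\lfloor d/2\rfloor$, and $\bx=\frac12\bphi_{-1}+\frac12\bphi_1+\frac13\bphi_\tau$. This representation is aligned with $p=1$, so all minimizers are nonnegative. Testing against the nonnegative trigonometric polynomial of degree three with zeros $z_{-1},z_1,z_\tau$ shows that it is the only minimizer. Thus $\Gamma=\{-1,1\}$. We have $\|\bx-\bphi_0-\frac13\bphi_\tau\|_2\le2\pi^2/\rho^2$, so (i) is sharp. For (ii), observe that any nonzero $g\in\Pi_n$ vanishing at the nodes indexed by $\Gamma$ gives
\begin{equation}\label{dist}
\|\bphi_t-\cP_\Gamma\bphi_t\|_2\ge\frac{|g(z_t)|}{\sqrt{n+1}\,\|g\|_{L^2}} .
\end{equation}
The choice $g(z)=(z-z_1)(z-z_{-1})\sum_{j=0}^{n-2}(z/z_\tau)^j$ yields $\|\bx-\cP_\Gamma\bx\|_2\ge c$.
\end{proof}

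Theorem~\ref{main} justifies the prune step of SSCoSaMP($\ell_1$). Suppose that the signal $\bx$ is a combination of $k$ atoms with $60$-separated support. For any intermediate estimate $\bw$, the pruned estimate satisfies $\|\bx-\cP_\Gamma\bw\|_2\le(1+C\rho^2)\|\bx-\bw\|_2$.

The theorem also covers the relaxed constraint $\|\bD\bu-\bx\|_2\le\varepsilon$, since a solution $\hal$ of the relaxed program is a minimizer for $\bD\hal$. We obtain $\|\hal-\bal\|_2\le C\rho^2(\varepsilon+\|\be\|_2)$, whether or not $\varepsilon$ bounds the noise.

\subsection{Rational redundancies and the critical exponent}
The proof above used only the size of $p$ between grid points. We get a narrower sector by comparing $p$ with its own translates. That comparison has the right sign only off $S$, so we need a cutoff that nearly preserves the degree. We use a version of the familiar analytic peak function with small imaginary part.

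\begin{lem}\label{cutoff}
For each $\varepsilon>0$ there is $h\ge60$ with the following property. If $S$ is $h$-separated and $L\ge h$, there is $\chi:\T\to[0,1]$ with $\chi(z_t)=1$ for $t\in S$, such that each $g\in\Pi_n$ has a companion $\tilde g\in\Pi_n$ satisfying
\[
|\tilde g-(1-\chi)g|\le C\varepsilon\|g\|_{L^\infty}\ \text{ on }\T,\qquad
|\tilde g-g|+|\tilde g^*-g^*|\le C\varepsilon\|g\|_{L^\infty}\ \text{ on }|z|=r .
\]
\end{lem}
\begin{proof}
Fix a Schwartz function $\psi$ on $\R$ with angular frequencies in $[0,1/4]$ and $\psi(0)=1$. Put
\[
\psi_J(y)=\frac1J\sum_{j=1}^J\psi(2^{-j}y),\qquad\chi_J(y)=\frac1J\sum_{j=1}^J\mathbf 1_{\{|y|\le2^j\}} .
\]
Since $|\psi(y)-\mathbf 1_{\{|y|\le1\}}|\le C\min(|y|,y^{-2})$, we have $|\psi_J-\chi_J|\le C\min(1/J,4^J/y^2)$. Define $\Psi(e^{i\theta})$ and $\chi(e^{i\theta})$ by summing $\psi_J(n(\theta-\theta'))$ and $\chi_J(n(\theta-\theta'))$ over all real $\theta'$ with $e^{i\theta'}\in\{z_t:t\in S\}$. By Poisson summation, $\Psi$ is a polynomial of degree at most $n/4$.

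If $h>2^J$, the summands of $\chi$ have disjoint supports, and $|\Psi-\chi|\le C/J+C4^J/h^2$. Lemma~\ref{poisson} gives $P[\chi]\le5\cdot2^J/h$ on $|z|=r$. Choose $J$, and then $h$, so that both bounds are at most $\varepsilon$.

A de la Vall\'ee Poussin kernel splits $g$ as $g_1+g_2$, with frequencies in $[0,3n/4]$ and $[n/4,n]$ respectively, and $\|g_i\|_{L^\infty}\le C\|g\|_{L^\infty}$. Then $\tilde g=g-\Psi g_1-\bar\Psi g_2$ belongs to $\Pi_n$ and satisfies the first estimate. In the disc, both $|\tilde g-g|$ and $|\tilde g^*-g^*|$ are at most $P[|\tilde g-g|]$, which gives the second.
\end{proof}

\begin{thm}\label{critical}
Let $\rho=b/a>1$ be in lowest terms, and let $1<q<\infty$.
\begin{enumerate}
\item[(i)] If $q<b$, there are $h$ and $C$, depending only on $\rho$ and $q$, such that
\begin{equation}\label{lq}
\|\hal-\bal\|_q\le C\|\bD^*\be\|_q
\end{equation}
whenever $d=\rho n$, $\bal$ is $h$-separated, and $\hal$ is a minimizer for $\bD\bal+\be$.
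\item[(ii)] If $q\ge b$, then for all $h$ and $C$ there are $n$, $d=\rho n$, an $h$-separated $\bal$ and a vector $\be$ for which every minimizer violates \eqref{lq}.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (i)]
Here $C$ may depend on $\rho$ and $q$, but not on $\varepsilon$. Take $h$ from Lemma~\ref{cutoff}, and set $L=\max(10^4,h,1/\varepsilon)$ and $\beta=\pi/(2b)$. For either sign, choose $0<j<b$ with $ja\equiv\mp1\pmod b$, so that $z_j^{-n}=e^{\pm4i\beta}$. Put
\[
g(z)=p(z)-e^{\pm2i\beta}p(z_jz),\qquad\text{so that}\qquad g^*(z)=p^*(z)-e^{\pm2i\beta}p^*(z_jz).
\]
By the Schwarz--Pick lemma, the angular derivatives of $p$ and $p^*$ on $|z|=r$ are at most $\kappa r/(1-r^2)\le\kappa n/(2L)$. Rotation by $z_j$ therefore changes these polynomials by at most $C/L$. With $\tilde g$ from Lemma~\ref{cutoff},
\[
\big|Z_{\tilde g}-(1-e^{\pm2i\beta})Z\big|\le C\varepsilon W .
\]
The polynomial $p(z_jz)$ is admissible, so \eqref{aligned} gives $\re(\overline{g(z_t)}v_t)\ge0$ off $S$. As $1-\chi$ vanishes on $S$, we get $\re(\overline{\tilde g(z_t)}v_t)\ge-C\varepsilon|v_t|$ for all $t$. Lemma~\ref{identity} and \eqref{key2} now give, for both signs,
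\[
\re\big((1-e^{\pm2i\beta})Z\big)\ge-C\varepsilon|Z|-C\cE .
\]
With $\arg Z\in[-\pi,\pi]$, this says that
\[
2\sin\beta\,\sin(|\arg Z|-\beta)\,|Z|\le C\varepsilon|Z|+C\cE .
\]
Since $q<b$, we may fix $\beta<\beta'<\pi/(2q)$. The function $\sin(\theta-\beta)$ has a positive minimum on $[\beta',\pi]$. So if $\varepsilon$ is small enough, then at each point of $|z|=r$ either $|\arg Z|\le\beta'$ or $|Z|\le C\cE$.

We finish with the superharmonic function method used for conjugate functions in \cite{Pic}. The function $U(w)=|w|^q\cos(\min(q|\arg w|,\pi))$ is continuously differentiable. It is harmonic for $|\arg w|<\pi/q$ and equals $-|w|^q$ elsewhere, so it is superharmonic. The mean of $U(Z)$ on $|z|=r$ is thus at most $U(0)=0$. The alternative above gives $U(Z)\ge\cos(q\beta')|Z|^q-C\cE^q$. Hence, by \eqref{mz},
\[
\|Z\|_{q,r}\le C\|\cE\|_{q,r}\le Cn^{1-1/q}\|\bD^*\be\|_q .
\]
Now $\varepsilon$ and $L$ are fixed in terms of $\rho$ and $q$, and \eqref{key2} with Lemma~\ref{poisson} proves \eqref{lq}.
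\end{proof}

\begin{proof}[Proof of (ii)]
We first work on $\Z_b$. Put $\xi_t=e^{2\pi it/b}$ and $\widehat u(l)=\sum_{t\in\Z_b}u_t\xi_t^{-l}$. On the real vector space $X=\{\bu\in\C^b:\bar u_t=\xi_t^{-a}u_t\}$ we have $\overline{\widehat u(l)}=\widehat u(a-l)$. The conditions $\widehat u(l)=0$ for $0<l<a$ therefore define a subspace $X_0\ne\{0\}$ of real codimension at most $a-1$.

Let $\bu$ be an extreme point of the $\ell_1$ unit ball of $X_0$. Its support $T$ has at most $a$ elements. By Vandermonde independence, $|T|=a$ and $\widehat u(a)\ne0$. With $R(z)=\prod_{t\in T}(z-\bar\xi_t)$,
\[
0=\sum_tu_tR(\bar\xi_t)=\widehat u(a)+R(0)\overline{\widehat u(a)} .
\]
Since $(-1)^aR(0)$ is a $b$th root of unity, $\widehat u(a)$ lies on one of $2b$ fixed rays, spaced $2\beta=\pi/b$ apart. The isometries $u_t\mapsto e^{-i\pi a/b}u_{t+1}$ and $\bu\mapsto-\bu$ of $X_0$ rotate $\widehat u(a)$ by $\pi a/b$ and by $\pi$. As $\gcd(a,b)=1$, they generate the rotation by $2\beta$.

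So there are two extreme points $\bu^\pm$ that maximize $|\widehat u(a)|$ and have $\widehat{u^\pm}(a)=\mu e^{\pm i\beta}$, where $0<|\mu|\le1$. The functional $\re(\widehat u(a)/\mu)/\cos\beta$ has norm one on $X_0$ and equals one at both points. Extend it to $X$ with norm one. The extension differs from this formula by a combination of the constraints. It thus equals $\re\sum_t\overline{p_1(\xi_t)}u_t$ for some $p_1\in\Pi_a$. After averaging $p_1$ with $z^a\overline{p_1(1/\bar z)}$, we may assume that $(p_1(\xi_t))_t\in X$. Then $|p_1(\xi_t)|\le1$ and $\overline{p_1(\xi_t)}u^\pm_t=|u_t^\pm|$ for all $t$.

Let $\Phi$ be a Fej\'er mean of $(1-z)^{-1/b}$. Then $\Phi(0)=1$, and $\Phi$ takes values in the convex sector $|\arg w|\le\beta$. Since $q\ge b$, Fatou's lemma shows that $\|\Phi\|_{L^q}$ can be made as large as we like. On $\T$ write $\Phi=e^{i\beta}f_++e^{-i\beta}f_-$ with nonnegative trigonometric polynomials $f_\pm$. For $m>\deg\Phi$ take $n=am$ and $d=bm$, extend $\bu^\pm$ periodically, and set
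\[
v_t=f_+(z_t)u_t^++f_-(z_t)u_t^- .
\]
This vector is aligned with the admissible polynomial $p(z)=p_1(z^m)$. In particular $|v_t|=f_+(z_t)|u_t^+|+f_-(z_t)|u_t^-|$. Since $f_++f_-\ge|\Phi|$, Riemann sums and Jensen's inequality give $\liminf_{m\to\infty}d^{-1/q}\|\bv\|_q\ge\|\Phi\|_{L^q}/b$.

The Fourier coefficients of $\bv$ are
\[
\widehat v(j)=m\sum_\pm\sum_{l\in\Z}\widehat{u^\pm}(l)\,\widehat{f_\pm}(j-lm).
\]
For $0\le j\le n$ only $l=0$ and $l=a$ contribute, so $\widehat v(j)=m\mu\widehat\Phi(j-n)+m\bar\mu\overline{\widehat\Phi(-j)}$. This vanishes for $0<j<n$, and has modulus at most $m$ for $j=0,n$. Thus $\be=\bD\bv$ satisfies $\|\bD^*\be\|_q\le2d^{1/q}$.

For large $d$, greedy coloring divides $\Z_d$ into at most $2h\rho+1$ sets that are $h$-separated. Let $S$ be one with $\|\bv_S\|_q^q\ge\|\bv\|_q^q/(2h\rho+1)$, and put $\bal=-\bv_S$. Then $\bD\bal+\be=\bD\bv_{S^c}$, so every minimizer is aligned with $p$. On $S$ the vector $\bal$ has the opposite phases, and therefore $\|\hal-\bal\|_q\ge\|\bv_S\|_q$. Choosing $\Phi$, and then $m$, violates \eqref{lq}.
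\end{proof}

\subsection{Exact recovery without near-optimality}
We now show that the separation in Theorem~\ref{main} cannot be lowered to the one used in \cite{GNT}. The example pushes the nodes of an orthogonal Fourier basis toward the origin from both sides. The same device gives the classical example of Ingham and Levinson for Kadec's $1/4$ theorem; see \cite{You}.

\begin{thm}\label{fail}
Let $\rho\ge2$ and $h\ge4$ be integers such that
\[
\gamma:=\frac1\rho+\frac2h\Big(1-\frac1\rho\Big)>\frac12 .
\]
For all large $n$ and $d=\rho n$, there are $\bx$ and an $h$-separated set $S$ with the following property. For $k=|S|$ and every minimizer for $\bx$, the set $\Gamma$ chosen by the $\ell_1$ projection satisfies
\[
\|\bx-\cP_\Gamma\bx\|_2\ge c\,n^{\gamma-1},\qquad\text{while}\qquad\|\bx-\cP_S\bx\|_2\le\sqrt{2/n} .
\]
Here $c$ depends only on $\rho$ and $h$.
\end{thm}

The ratio of the two errors is at least of order $n^{\gamma-1/2}$. This is $n^{1/(2\rho)}$ when $h=4$, and $n^{1/h}$ when $\rho=2$.

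\begin{proof}
Constants in this proof may depend on $\rho$ and $h$. Let $\beta=\pi/(2\rho)$ and $p(z)=(e^{-i\beta}+e^{i\beta}z^n)/(2\cos\beta)$. For integers $t$,
\[
p(z_t)=e^{i\pi t/\rho}\,\frac{\cos(\pi(t+1/2)/\rho)}{\cos\beta}.
\]
So $p$ is admissible, and $p(z_t)=(-1)^je^{i\pi t/\rho}$ for $t\in\{\rho j-1,\rho j\}$.

Call an index $j$ \emph{moved} if $h$ divides $j$ and $2h\le|j|\le n/2-h$. For $-n/2<j\le n/2$ define the increasing sequence
\[
t_j=\begin{cases}\rho j&j\le0,\ \text{not moved},\\ \rho j-1&j>0,\ \text{not moved},\end{cases}
\qquad
t_j=\begin{cases}\rho(j+1)-1&j<0,\ \text{moved},\\ \rho(j-1)&j>0,\ \text{moved}.\end{cases}
\]
Let $S'=\{t_j:j\text{ moved}\}$ and $S=S'\cup\{0\}$. The set $S$ is $h$-separated.

Let $\bv$ be supported on these $n$ nodes, with
\[
v_{t_j}=\nu\,z_{t_j}^{\,n-1}\prod_{l\ne j}(z_{t_j}-z_{t_l})^{-1},
\]
where $|\nu|=1$ is chosen so that $v_0>0$. Lagrange interpolation gives $\widehat v(l)=0$ for $0<l<n$ and $|\widehat v(0)|=|\widehat v(n)|=1$. Thus $\be=\bD\bv$ has norm $\sqrt{2/(n+1)}$. From $z_t-z_s=2ie^{i\pi(t+s)/d}\sin(\pi(t-s)/d)$ we see that $v_{t_j}$ has phase $(-1)^je^{i\pi t_j/\rho}$. Hence $\overline{p(z_t)}v_t$ equals $|v_t|$ off $S'$ and $-|v_t|$ on $S'$.

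We claim that $v_0\ge cn^{\gamma-1}$. Put $\delta_j=|j|-|t_j|/\rho\in[0,1]$. Each positive index contributes $1/\rho$ to $\delta_j$, and each moved index contributes a further $1-1/\rho$. So $\sum_{j\ne0}\delta_j/|j|\ge\gamma\log n-C$. By concavity of $\log\sin$, and since $\cot y\ge1/y-2/\pi$ on $(0,\pi/2]$,
\[
\log\frac{|1-z_{t_j}|}{|1-z_{\rho j}|}\le-\frac{\pi\delta_j}n\cot\frac{\pi|j|}n\le-\frac{\delta_j}{|j|}+\frac2n .
\]
Summing over $j\ne0$ and using $\prod_{j\ne0}|1-z_{\rho j}|=n$ proves the claim.

Any $2k\le n$ columns of $\bD$ are independent. Let $\sigma>0$ be the least singular value among such submatrices, and fix $A\ge\max(\|\bv\|_\infty,v_0/\sigma)$. Let $\bal'$ have entries $Ap(z_t)$ on $S'$ and zero elsewhere. Then $\bal'+\bv$ is aligned with $p$, so it is a minimizer for $\bx'=\bD\bal'+\be$. Since $p(1)=1$, all minimizers for $\bx'$ have a nonnegative entry at $0$. They form a compact set. Let $\lambda\ge v_0$ be the largest value of this entry, and put
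\[
\bx=\bD\bal'-\lambda\bphi_0+\be .
\]
Clearly $\|\bx-\cP_S\bx\|_2\le\|\be\|_2$.

Take a minimizer for $\bx'$ whose entry at $0$ is $\lambda$. Deleting that entry gives a representation of $\bx$ aligned with $p$. So every minimizer $\hal$ for $\bx$ is aligned with $p$, and adding $\lambda$ to its entry at $0$ gives a minimizer for $\bx'$. By maximality of $\lambda$ we must have $\hat\alpha_0=0$. Thus $0\notin\Gamma$.

It remains to show that $\bx-\be$ is at distance at least $cv_0$ from the span of the atoms in $\Gamma$. If $\Gamma$ misses a point of $S'$, the distance is at least $\sigma A\ge v_0$. Otherwise $S'\subset\Gamma\subset S'\cup\{t\}$ for some $t\ne0$, and the distance is $\lambda\|\bphi_0-\cP_\Gamma\bphi_0\|_2$. Let $N=\lfloor n/2\rfloor$. By \eqref{sieve}, the Gram matrix of the vectors $(z_s^{-j})_{j=0}^N$, $s\in S$, has least eigenvalue at least $n/4$. So there is $g_1\in\Pi_N$ that equals $1$ at $z_0$, vanishes at the nodes of $S'$, and has $\|g_1\|_{L^2}^2\le4/n$. Some $1\le j\le N$ has $|1-z_t^j|\ge c$, because the angle of $z_t$ is at least $2\pi/(\rho n)$ in modulus. Applying \eqref{dist} to $g(z)=g_1(z)(z^j-z_t^j)/(1-z_t^j)$ gives $\|\bphi_0-\cP_\Gamma\bphi_0\|_2\ge c$.

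In both cases $\|\bx-\cP_\Gamma\bx\|_2\ge cn^{\gamma-1}-\|\be\|_2$. As $\gamma>1/2$, the theorem follows.
\end{proof}

\begin{cor}
Let $\rho>1$ be rational. The $\ell_1$ projection satisfies \eqref{question}, for some $h$ and $C$ depending only on $\rho$, if and only if $\rho\ne2$.
\end{cor}
\begin{proof}
If $\rho\ne2$, its numerator is at least $3$, so Theorem~\ref{critical}(i) applies with $q=2$. Take $\bD\bal=\cP_\Lambda\bx$ with $\bal$ supported in $\Lambda$. Since $\|\bD\|\le\sqrt\rho$,
\[
\|\bx-\cP_\Gamma\bx\|_2\le\sqrt\rho\,\|\hal_{\Gamma^c}\|_2\le\sqrt\rho\,\|\hal-\bal\|_2\le C\|\bx-\cP_\Lambda\bx\|_2 .
\]
If $\rho=2$, Theorem~\ref{fail} applies to every integer $h\ge4$.
\end{proof}

\section{Conclusion}
Exact recovery of separated signals does not by itself make $\ell_1$-minimization a near-optimal projection. A larger constant separation does, relative to separated supports, at every redundancy $\rho\ge3$ and at every other rational redundancy except two. This gives a guarantee for the prune step of SSCoSaMP($\ell_1$) that is free of the dimension and the sparsity.

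We have not addressed the second inequality in \eqref{near}, so we make no claim about convergence of the full algorithm. Our constants are large and have not been optimized. The counterexamples use the exact value of $d/n$ for a dictionary with $n+1$ rows, and we do not know whether they survive the deletion of a row; Theorem~\ref{main} holds under either convention. It would be interesting to find the least separation for which \eqref{question} holds. For $\rho=4$, our results place it between $5$ and $60$.

\begin{thebibliography}{DNW13}

\bibitem[BA18]{BA}
S.~Brugiapaglia and B.~Adcock.
\newblock Robustness to unknown error in sparse regularization.
\newblock {\em IEEE T. Inform. Theory}, 64(10):6638--6661, 2018.

\bibitem[CFG14]{CFG}
E.~J. Cand\`es and C.~Fernandez-Granda.
\newblock Towards a mathematical theory of super-resolution.
\newblock {\em Commun. Pur. Appl. Math.}, 67(6):906--956, 2014.

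\bibitem[DNW13]{DNW}
M.~A. Davenport, D.~Needell, and M.~B. Wakin.
\newblock Signal space CoSaMP for sparse recovery with redundant dictionaries.
\newblock {\em IEEE T. Inform. Theory}, 59(10):6820--6829, 2013.

\bibitem[Don92]{Don}
D.~L. Donoho.
\newblock Superresolution via sparsity constraints.
\newblock {\em SIAM J. Math. Anal.}, 23(5):1309--1331, 1992.

\bibitem[DP15]{DP}
V.~Duval and G.~Peyr\'e.
\newblock Sparse spikes deconvolution on thin grids.
\newblock arXiv:1503.08577, 2015.

\bibitem[GN15]{GN}
R.~Giryes and D.~Needell.
\newblock Greedy signal space methods for incoherence and beyond.
\newblock {\em Appl. Comput. Harmon. A.}, 39(1):1--20, 2015.

\bibitem[GNT15]{GNT}
X.~Gu, D.~Needell, and S.~Tu.
\newblock A note on practical approximate projection schemes in signal space methods.
\newblock arXiv:1511.03763, 2015.

\bibitem[HL26]{HL}
W.~Huang and P.~Liu.
\newblock Stability analysis of single- and multi-snapshot ESPRIT.
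\newblock arXiv:2611.13633, 2026.

\bibitem[Moi15]{Moi}
A.~Moitra.
\newblock Super-resolution, extremal functions and the condition number of Vandermonde matrices.
\newblock In {\em Proc. 47th ACM Symp. Theory of Computing}, 2015.

\bibitem[MV74]{MV}
H.~L. Montgomery and R.~C. Vaughan.
\newblock Hilbert's inequality.
\newblock {\em J. London Math. Soc. (2)}, 8:73--82, 1974.

\bibitem[Pic72]{Pic}
S.~K. Pichorides.
\newblock On the best values of the constants in the theorems of M.~Riesz, Zygmund and Kolmogorov.
\newblock {\em Studia Math.}, 44:165--179, 1972.

\bibitem[RS02]{RS}
Q.~I. Rahman and G.~Schmeisser.
\newblock {\em Analytic Theory of Polynomials}.
\newblock Oxford University Press, 2002.

\bibitem[TBR15]{TBR}
G.~Tang, B.~N. Bhaskar, and B.~Recht.
\newblock Near minimax line spectral estimation.
\newblock {\em IEEE T. Inform. Theory}, 61(1):499--512, 2015.

\bibitem[Woj10]{Woj}
P.~Wojtaszczyk.
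\newblock Stability and instance optimality for Gaussian measurements in compressed sensing.
\newblock {\em Found. Comput. Math.}, 10:1--13, 2010.

\bibitem[You80]{You}
R.~M. Young.
\newblock {\em An Introduction to Nonharmonic Fourier Series}.
\newblock Academic Press, 1980.

\bibitem[Zyg59]{Zyg}
A.~Zygmund.
\newblock {\em Trigonometric Series}, second edition.
\newblock Cambridge University Press, 1959.

\end{thebibliography}
\end{document}
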